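# From Small Steps to Cycles: The Stepsize Threshold for Muon's Frobenius Implicit Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Mansouri and Zhu (2026) showed that Muon, with finitely many Newton–Schulz iterations and a stabilizer $\varepsilon>0$, converges in direction to the Frobenius max-margin classifier on separable data. For logistic loss their stepsize must be of order $\varepsilon$, and of order $\varepsilon^2$ with momentum. We determine how large the stepsize can be in the worst case.

For data of margin $\gamma$ and radius $R$, a Newton–Schulz map of gain $u_K$, and momentum $\beta$, the Frobenius bias holds up to stepsizes of order $(1-\beta)(\gamma+\varepsilon)/(u_KR^2)$. This range does not shrink to zero with $\varepsilon$. The guarantee extends to exponential and multiclass losses and to every vanishing schedule with divergent sum.

We then construct separable binary datasets on which the margins cycle at a matching stepsize. For the standard quintic without momentum, the two bounds agree within a factor of $6$ at five iterations when $\gamma+\varepsilon\ll R$, and this factor tends to $1$ as the iteration count grows. With momentum and an arbitrary initial buffer, they agree up to an absolute constant.

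## 1 Introduction

On separable data the logistic loss has no minimizer, and an optimizer is characterized by the direction in which its iterates diverge. For gradient descent this is the Euclidean max-margin direction (Soudry et al., 2018). Muon (Jordan et al., 2024) with exact orthogonalization maximizes the spectral margin instead (Fan et al., 2025).

Implementations of Muon divide the momentum by its Frobenius norm plus a constant $\varepsilon$, and then apply a fixed polynomial. Wu et al. (2026) observed that this map is nearly linear on small inputs, and proved that the Frobenius max-margin direction is selected. Their logistic-loss proofs require the stepsize to scale with $\varepsilon$. Take the default $\varepsilon=10^{-7}$, five quintic iterations, and features of norm one. Their conditions then allow stepsizes below $10^{-9}$ without momentum, and below $10^{-20}$ with the default momentum.

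Gradient descent minimizes the separable logistic loss at every constant stepsize (J. Wu et al., 2023, 2024). One might therefore hope that Muon needs no stepsize condition either.

> *For which stepsizes does practical Muon select the Frobenius max-margin direction?*

A condition is needed, and when $\varepsilon$ is small it is set by the margin. Our contributions are the following.

- We prove the Frobenius bias on a stepsize range that stays bounded below as $\varepsilon\to0$ and contains all three ranges of Wu et al. (2026). The result allows momentum, varying stepsizes, and exponential, logistic or cross-entropy loss (Section 3).
- For the quintic, we show that every stepsize above an explicit value fails on a dataset of two examples. Without momentum, this identifies the threshold with an asymptotically exact constant (Section 4.1).
- For every nonlinear Newton–Schulz map, we show that convergence from all initial states forces the stepsize to shrink like $1-\beta$. For the quintic, this gives the order of the threshold jointly in the margin, radius, stabilizer, iteration count and momentum (Sections 4.2 and 4.3).

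In the example above with margin $0.1$, our guarantee covers stepsizes up to $3\cdot10^{-4}$ without momentum and up to $9\cdot10^{-6}$ with it. Without momentum, every stepsize above $5\cdot10^{-3}$ fails on some such dataset.

## 2 Preliminary

### 2.1 Notation

We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The Frobenius norm is $\|\cdot\|$, and the Euclidean norm of a vector is $|\cdot|$. For an odd polynomial $p$, let $f=p^{\circ K}$ be its $K$-fold composition. The map $\mathcal P_K$ applies $f$ to the singular values of a matrix and keeps the singular vectors. Since $f$ is odd, $\mathcal P_K$ acts entrywise on diagonal matrices.

### 2.2 Problem setting and implicit bias

Each example $i\in[n]$ has finitely many signed features $A_{ij}$. A binary example $(X_i,y_i)$ has the single feature $y_iX_i$. A multiclass example $(x_i,y_i)$ has the features $(e_{y_i}-e_j)x_i^\top$ for $j\ne y_i$. With $\mathcal E_i(W)=\sum_je^{-\langle A_{ij},W\rangle}$, the loss is
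$$
\mathcal L(W)=\frac1n\sum_i\mathcal E_i(W)\qquad\text{or}\qquad \mathcal L(W)=\frac1n\sum_i\log\bigl(1+\mathcal E_i(W)\bigr).
$$
The first is the exponential loss. The second is the logistic loss for binary data and the cross-entropy loss for multiclass data.

**Assumption 1 (Separable data).** All features satisfy $\|A_{ij}\|\le R$. Some $U$ with $\|U\|=1$ satisfies $\langle A_{ij},U\rangle\ge\gamma>0$ for all $i,j$.

Let $\widehat W_{\rm F}$ minimize $\|W\|$ subject to $\langle A_{ij},W\rangle\ge1$ for all $i,j$. A run has the *Frobenius max-margin bias* if
$$
\mathcal L(W_t)\to0\qquad\text{and}\qquad \frac{W_t}{\|W_t\|}\to\frac{\widehat W_{\rm F}}{\|\widehat W_{\rm F}\|}.\tag{1}
$$

### 2.3 Practical Muon

Fix $\varepsilon>0$, $\beta\in[0,1)$ and $\kappa\in[0,1]$. With $G_t=\nabla\mathcal L(W_t)$, the algorithm is
$$
\begin{aligned}
M_t&=\beta M_{t-1}+(1-\beta)G_t, & N_t&=\kappa M_t+(1-\kappa)G_t,\\
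P_t&=\mathcal P_K\bigl(N_t/(\|N_t\|+\varepsilon)\bigr), & W_{t+1}&=W_t-\eta_tP_t .
\end{aligned}\tag{2}
$$
The choice $\kappa=1$ is exponential moving average (EMA) momentum, and $\kappa=\beta$ is Nesterov-style momentum. We allow any *initial state* $(W_0,M_{-1})$, including the usual $M_{-1}=0$. The buffer plays no role when $\beta=0$.

**Assumption 2 (Positive polynomial map).** We have $a_K:=f'(0)>0$, and $f>0$ on $(0,1]$.

Let $l_K>0$ and $u_K$ be the infimum and supremum of $f(s)/s$ over $(0,1]$. The standard examples are the cubic $\frac32s-\frac12s^3$ and the quintic
$$
p(s)=3.4445s-4.7750s^3+2.0315s^5 .
$$
The quintic satisfies $0<p(s)\le\min\{5/4,\,p'(0)s\}$ on $(0,5/4]$ (Wu et al., 2026). For both polynomials $u_K=a_K=p'(0)^K$. The default is the quintic with $K=5$, for which $u_5\approx484.9$.

Our results depend on $\gamma$ and $\varepsilon$ through the *effective margin*
$$
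\Gamma=\begin{cases}
\gamma&\text{for exponential loss},\\
\bigl(\sqrt{\gamma+\varepsilon}+\sqrt\varepsilon\bigr)^2&\text{for logistic loss},\\
\gamma+\varepsilon&\text{for cross-entropy loss}.
\end{cases}
$$

## 3 Frobenius Max-Margin Bias at Margin-Scale Stepsizes

### 3.1 Main guarantee

**Theorem 1 (Frobenius max-margin bias).** *Suppose Assumptions 1 and 2 hold. Run (2) on any of the three losses, from any initial state, with positive stepsizes such that $S_t=\sum_{s<t}\eta_s\to\infty$. Suppose $\bar\eta=\limsup_t\eta_t$ satisfies*
$$
\bar\eta\,u_KR^2\,\frac{1+\beta}{1-\beta}\,\exp\Bigl(\frac{\bar\eta\,u_KR}{1-\beta}\Bigr)<2\Gamma .\tag{3}
$$
*For logistic loss, (3) may be replaced by*
$$
\bar\eta\,u_KR^2\Bigl(1+\frac{2\kappa\beta}{1-\beta}\Bigr)<8\varepsilon .\tag{4}
$$
*Then (1) holds, and*
$$
W_t=\widehat W_{\rm F}\log S_t+O(\log\log S_t).
$$

When $\Gamma\le R$, condition (3) follows from $\bar\eta\le(1-\beta)\Gamma/(2u_KR^2)$. It also holds for every schedule with $\eta_t\to0$, however large the early steps are.

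The exponential-loss condition of Wu et al. (2026), stated for $\beta=0$, implies (3). Their two logistic-loss conditions imply (4). We include (4) so that Theorem 1 contains their results for all parameter values.

**Table 1.** Stepsizes in units of $1/(u_KR^2)$ for small $\Gamma/R$, omitting factors $1+O(\Gamma/R)$. The last column is for the quintic with $K\ge5$, where $\omega_K<6$ and $\omega_K\to1$. "Momentum" means EMA or Nesterov-style.

| Setting | Wu et al. (2026) | Sufficient here | Fails here |
|---|---|---|---|
| Logistic, $\beta=0$ | $4\varepsilon$ | $2\Gamma$ | $2\omega_K\Gamma$ |
| Exponential, $\beta=0$ | $\gamma$ | $2\gamma$ | $2\omega_K\gamma$ |
| Logistic, momentum | $\Theta\bigl((1-\beta)\varepsilon^2l_K/(u_KR)\bigr)$ | $\frac{2(1-\beta)}{1+\beta}\Gamma$ | $O((1-\beta)\Gamma)$ |
| Exponential, momentum | not covered | $\frac{2(1-\beta)}{1+\beta}\gamma$ | $O((1-\beta)\gamma)$ |
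| Cross-entropy | not covered | $\frac{2(1-\beta)}{1+\beta}\Gamma$ | not studied |

### 3.2 Proof Outline of Theorem 1

The proof uses two lemmas. The first collects estimates of Wu et al. (2026).

**Lemma 1 (The stabilized update).** *Let $g=\|N\|$ and $P=\mathcal P_K(N/(g+\varepsilon))$. There is a constant $C$, depending only on $f$ and $\varepsilon$, such that*
$$
\langle N,P\rangle\ge\frac{l_Kg^2}{g+\varepsilon},\qquad (g+\varepsilon)\|P\|^2\le u_K\langle N,P\rangle,\qquad \|P\|\le\frac{u_Kg}{g+\varepsilon},\qquad \Bigl\|P-\frac{a_K}{\varepsilon}N\Bigr\|\le Cg^2 .
$$

Write $\nabla\mathcal L=-\frac1n\sum_{ij}\pi_{ij}A_{ij}$. The weight $\pi_{ij}$ is $e^{-\langle A_{ij},W\rangle}$ for exponential loss, and $e^{-\langle A_{ij},W\rangle}/(1+\mathcal E_i)$ otherwise. Put $Q=\frac1n\sum_{ij}\pi_{ij}$.

**Lemma 2 (Curvature and gradient mass).** *For all $W$ and $D$:*

1. *$\gamma Q\le\langle-\nabla\mathcal L,U\rangle\le\|\nabla\mathcal L\|\le RQ$, and $Q\le\mathcal L$.*
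2. *$Q(W+D)\le e^{R\|D\|}Q(W)$.*
3. *$0\preceq\nabla^2\mathcal L\preceq R^2\min\{Q,\ (\gamma Q+\varepsilon)/\Gamma\}\,I$. For logistic loss, also $\nabla^2\mathcal L\preceq(R^2/4)I$.*

**Proof sketch of Theorem 1.** Every negative gradient has a positive component along $U$, so these components cannot cancel in the buffer. Up to a decaying initial term, the denominator $\|N_t\|+\varepsilon$ is therefore at least a moving average of $\gamma Q+\varepsilon$.

By Lemma 2, the same average controls the curvature that makes $N_t$ lag behind $G_t$. Under (3), the summed lag and Taylor errors take up only a fixed fraction of the first-order decrease. This gives $\sum_t\eta_t\|N_t\|^2<\infty$, without requiring a monotone loss.

We then follow the summable-perturbation argument of Wu et al. (2026). Our reference trajectory is the gradient flow of an auxiliary logistic loss, which serves for all three losses and all schedules. Appendix A gives the details.

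## 4 Cycles and the Stepsize Threshold

In this section the data are binary, and the loss is exponential or logistic. Fix the loss and the parameters $p,K,\varepsilon,\beta,\kappa,\gamma,R$. A constant stepsize is *safe* if (1) holds from every initial state, on every dataset of any size and dimension that satisfies Assumption 1. The *threshold* $\eta^\star$ is the infimum of the stepsizes that are not safe.

### 4.1 Two-Cycles of the Quintic

For the quintic with $K\ge5$, define
$$
\omega_K=\Bigl(1-(96/u_K)^{1/3}\Bigr)^{-2},\qquad \chi=1-\frac{2\kappa\beta}{1+\beta}.
$$
Then $\omega_K<6$, and $\omega_K\to1$ geometrically in $K$. Without momentum, $\chi=1$.

**Theorem 2 (Two-cycles).** *Use the quintic with $K\ge5$, and suppose $4\Gamma<\chi R$. For every*
$$
\eta\ge\frac{2\omega_K\Gamma}{u_KR(\chi R-4\Gamma)},
$$
*there are two examples satisfying Assumption 1 and an initial state such that the loss is constant along (2). Moreover, $W_t/\|W_t\|$ converges to a matrix orthogonal to both examples and to $\widehat W_{\rm F}$.*

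**Proof sketch.** The examples are $\gamma U\pm\rho V$ for orthonormal diagonal matrices $U$ and $V$. Most of $V$ lies in tiny entries, which $f$ amplifies by almost $u_K$. This sustains an oscillation along $V$ at about the stepsize where (3) stops holding. A further $O(u_K)$ entries lie on an interval where $f$ is decreasing. We tune them to cancel the progress along $U$ exactly. Appendix B gives the proof.

### 4.2 Slow Cycles with Momentum

For EMA and Nesterov-style momentum, $\chi\to0$ as $\beta\to1$, so the two-cycles above need ever larger stepsizes. A different family of cycles shows that the threshold nevertheless decreases.

**Theorem 3 (Slow cycles).** *Let $f$ be nonlinear and satisfy Assumption 2. There are $\beta_0<1$ and $c_0,C_0>0$, depending only on $f$, with the following property. Let $\varepsilon>0$, $\beta\in[\beta_0,1)$, $\kappa\in[\beta_0,1]$ and $\Gamma\le c_0R$. Then there are six examples satisfying Assumption 1, an initial state, and a constant stepsize*
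$$
\eta\le C_0\,\frac{(1-\beta)\Gamma}{a_KR^2}
$$
*for which all margins are periodic in $t$ and both limits in (1) fail. For the cubic and the quintic, the three constants can be chosen independently of $K\ge1$.*

**Proof sketch.** At this scale, (2) approximates a damped oscillator. The update map is not a gradient field, because the normalization couples the singular values. It can therefore supply energy along a closed curve.

We find a three-dimensional oscillation with frequencies $1:1:2$ on which this energy offsets the damping. The oscillation is not centrally symmetric, so the nonlinear part of $f$ has a nonzero time average along it. This average cancels the progress in a fourth, separating direction. The orbit is nondegenerate, and a degree argument turns it into an exact cycle of the discrete algorithm. Appendix C gives the proof.

### 4.3 The Threshold

**Corollary 1 (Sharp threshold).** *Use the quintic with $K\ge5$.*

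1. *If $\beta=0$ and $4\Gamma<R$, then*
$$
e^{-2\Gamma/R}\cdot\frac{2\Gamma}{u_KR^2}\ \le\ \eta^\star\ \le\ \frac{\omega_K}{1-4\Gamma/R}\cdot\frac{2\Gamma}{u_KR^2}.
$$
2. *There are absolute constants $c,C>0$ such that, for all $\beta\in[0,1)$, $\kappa\in[\beta,1]$ and $\Gamma\le cR$,*
$$
\frac{(1-\beta)\Gamma}{2u_KR^2}\ \le\ \eta^\star\ \le\ C\,\frac{(1-\beta)\Gamma}{u_KR^2}.
$$

*Proof.* Stepsizes up to either lower bound satisfy (3). The upper bound in part 1 is Theorem 2.

For part 2, take $c=\min\{c_0,(1-\beta_0)/16\}$. If $\beta\ge\beta_0$, apply Theorem 3. Otherwise $\chi\ge(1-\beta_0)/2$ and $4\Gamma\le\chi R/2$, so Theorem 2 gives
$$
\eta^\star\le\frac{24\Gamma}{\chi u_KR^2}\le\frac{48}{(1-\beta_0)^2}\cdot\frac{(1-\beta)\Gamma}{u_KR^2}.\qquad\blacksquare
$$

**Remark.** These are worst-case statements. The examples are large diagonal matrices, we do not claim that the cycles are attracting, and the constants in Theorem 3 are not explicit. For $\beta>0$ the cycles start from a nonzero buffer, so we have not shown that the same threshold applies to runs restricted to $M_{-1}=0$. This last caveat does not affect Theorem 1 or part 1 of Corollary 1.

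## 5 Related Work

### 5.1 Implicit bias of optimization

The closest work is Wu et al. (2026). From it we take Lemma 1, the bounded-variation estimate for the momentum error, and the method of comparison under summable perturbations. The expansion of the reference trajectory comes from Soudry et al. (2018).

Wang et al. (2022) prove a Euclidean bias for gradient descent with momentum and for stabilized Adam. Fan and Szepesvári (2026) quantify Adam's passage from a max-norm bias to a Euclidean bias under polynomially decaying stepsizes. Measuring curvature and momentum error through $Q$ is an established device, used there and by Zhang et al. (2024) and Fan et al. (2025). We combine it with Lemma 1 to treat stepsizes that do not decay.

### 5.2 Convergence and cycling

For the quintic on $L$-smooth objectives, Li and Tan (2026) prove that the gradients vanish from any initial state when $\eta\le\varepsilon(1-\beta)/(4Lu_K)$. For logistic loss, this is $\eta\le\varepsilon(1-\beta)/(u_KR^2)$. Our range is larger by a factor of order $1+\gamma/\varepsilon$, and we also identify the limiting direction. They note that their condition can be conservative. Theorem 3 with $\gamma\le\varepsilon$ shows that its order cannot be improved over their class of objectives.

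Earlier failures of Muon were shown without a stabilizer (Li and Tan, 2026), on nonsmooth objectives (Parshakova et al., 2026), or under gradient noise (Do et al., 2026). Our examples are smooth, separable, full-batch and stabilized.

Cycles are a standard obstruction for heavy-ball methods (Lessard et al., 2016; Goujaud et al., 2023). When the update map is the gradient of a convex function, the continuous momentum dynamics have a Lyapunov function (Chen et al., 2024), which is why Theorem 3 uses the non-gradient part of the map. In its proof we treat the damping as an unknown and determine it from an energy identity. This device is borrowed from the classical derivation of Lyapunov's center theorem by Hopf bifurcation.

## 6 Conclusion

The Frobenius bias of practical Muon does not require a stepsize of the order of the stabilizer. It holds up to order $(1-\beta)\Gamma/(u_KR^2)$, and for the standard quintic, cycles appear at that order. Two questions remain open. One is whether momentum runs started from a zero buffer have a larger threshold. The other is the threshold of the cubic at small momentum, where $f$ has no decreasing interval and neither construction applies.

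## Contents of the Appendix

- Appendix A proves Lemmas 1 and 2 and Theorem 1.
- Appendix B proves Theorem 2.
- Appendix C proves Theorem 3.

Throughout, $u=u_K$. Symbols introduced in one appendix are local to it.

## A Proof of Section 3

### A.1 Auxiliary lemmas

**Proof of Lemma 1.** Let $s_j\in[0,1)$ be the singular values of $N/(g+\varepsilon)$. Then
$$
\langle N,P\rangle=(g+\varepsilon)\sum_js_jf(s_j),\qquad\|P\|^2=\sum_jf(s_j)^2 .
$$
The first three bounds follow from $l_Ks\le f(s)\le us$. The last follows from $|f(s)-a_Ks|\le C's^2$ on $[0,1]$ and $\|N/(g+\varepsilon)-N/\varepsilon\|\le g^2/\varepsilon^2$. ∎

**Proof of Lemma 2.** Part 1 follows from Assumption 1 and $x/(1+x)\le\log(1+x)$. For part 2, the displacement multiplies each $\mathcal E_i$ by at most $e^{R\|D\|}$. The same then holds for $\mathcal E_i/(1+\mathcal E_i)$.

For part 3, each loss is convex and
$$
\nabla^2\mathcal L[D,D]\le\frac1n\sum_{ij}\pi_{ij}\langle A_{ij},D\rangle^2\le R^2Q\|D\|^2 .
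$$
This settles exponential loss. It also settles cross-entropy, where $Q\le1$.

For logistic loss, the Hessian has weights $\pi_i(1-\pi_i)$. By concavity its norm is at most $R^2Q(1-Q)\le R^2/4$. Cauchy–Schwarz gives
$$
\frac{\gamma Q+\varepsilon}{Q(1-Q)}=\frac{\gamma+\varepsilon}{1-Q}+\frac{\varepsilon}{Q}\ge\Gamma,\tag{5}
$$
with equality at $Q=\sqrt{\varepsilon/\Gamma}<1/2$. ∎

Define
$$
\widetilde{\mathcal L}(W)=\frac1n\sum_{ij}\log\bigl(1+e^{-\langle A_{ij},W\rangle}\bigr),\qquad \mathcal E=\frac1n\sum_i\mathcal E_i\ \ge\ \widetilde{\mathcal L}.
$$
Up to a constant factor, $\widetilde{\mathcal L}$ is the logistic loss of the separable binary dataset $\{A_{ij}\}$. We use Theorem 3 of Soudry et al. (2018) in the following form: gradient descent on $\widetilde{\mathcal L}$ with a sufficiently small constant stepsize has $k$-th iterate $\widehat W_{\rm F}\log k+O(\log\log k)$.

**Lemma 3 (Tracking the gradient flow).** *Let $X_{t+1}=X_t-\alpha_t\nabla\widetilde{\mathcal L}(X_t)+r_t$, where the $\alpha_t>0$ are bounded and $\tau_t=\sum_{s<t}\alpha_s\to\infty$. Suppose $\sum_t\|r_t\|<\infty$ and $\sum_t\alpha_t\mathcal E(X_t)^2<\infty$. Then*
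$$
X_t=\widehat W_{\rm F}\log\tau_t+O(\log\log\tau_t).
$$

*Proof.* Let $\Phi_s$ be the gradient flow of $\widetilde{\mathcal L}$. It is nonexpansive by convexity. Along the flow $\widetilde{\mathcal L}$ decreases, and the acceleration $\nabla^2\widetilde{\mathcal L}\,\nabla\widetilde{\mathcal L}$ has norm at most $R^3\widetilde{\mathcal L}^2$. Taylor's formula gives
$$
\|X_{t+1}-\Phi_{\alpha_t}(X_t)\|\le\|r_t\|+\tfrac12R^3\alpha_t^2\,\mathcal E(X_t)^2 .
$$
The right side is summable. By nonexpansiveness, $X_t-\Phi_{\tau_t}(0)$ is bounded.

This conclusion applies in particular to gradient descent with a small constant stepsize $\alpha$, because the cited expansion makes $\mathcal E$ of order at most $(\log k)^{O(1)}/k$ along it. Hence $\Phi_{\alpha k}(0)=\widehat W_{\rm F}\log k+O(\log\log k)$. The flow has bounded speed, so $\Phi_s(0)=\widehat W_{\rm F}\log s+O(\log\log s)$ for real $s\to\infty$. ∎

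### A.2 Proof of Theorem 1

Conditions (3) and (4) are strict, and the initial state is arbitrary. We may therefore increase $\bar\eta$ slightly, discard finitely many steps, and assume $\eta_t\le\bar\eta$ for all $t$. Put
$$
b=\frac\beta{1-\beta},\quad y=\bar\eta uR,\quad d_t=\eta_t\|P_t\|,\quad\Delta_t=\eta_t\langle N_t,P_t\rangle,\quad e_t=M_t-G_t,\quad Q_t=Q(W_t).
$$
Below, $C$ denotes constants independent of time. Lemma 1 gives
$$
Rd_t\le y,\qquad(\|N_t\|+\varepsilon)\,d_t^2\le\bar\eta u\,\Delta_t .\tag{6}
$$
The recursion $e_t=\beta(e_{t-1}+G_{t-1}-G_t)$ gives
$$
\|e_t\|\le\beta^t\|e_0\|+\sum_{j=0}^{t-1}\beta^{t-j}\|G_{j+1}-G_j\| .\tag{7}
$$

**Step 1: the total first-order decrease is finite.** First assume (3). Set $Z_t=\gamma Q_t+\varepsilon$ and $H=R^2e^y/\Gamma$. By Lemma 2, the Hessian has norm at most $HZ_t$ on the segment $[W_t,W_{t+1}]$. Since $G_t=N_t-\kappa e_t$,
$$
\mathcal L(W_{t+1})-\mathcal L(W_t)\le-\Delta_t+\kappa\|e_t\|d_t+\tfrac12HZ_td_t^2,\qquad\|G_{t+1}-G_t\|\le HZ_td_t .
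$$
Insert (7), use $d_jd_t\le(d_j^2+d_t^2)/2$, and sum over $t<T$. The terms $\beta^t\|e_0\|d_t$ are summable by (6). We obtain
$$
\mathcal L(W_T)+\sum_{t<T}\Delta_t\le C+\frac H2\sum_{t<T}Y_td_t^2,\qquad Y_t=(1+\kappa b)Z_t+\kappa\sum_{j=0}^{t-1}\beta^{t-j}Z_j .\tag{8}
$$

Next we compare $Y_t$ with $\|N_t\|+\varepsilon$. For $j<0$, set $Z_j=Z_0$ and $G_j=G_0$. Define
$$
\widetilde Z_t=(1-\beta)\sum_{k\ge0}\beta^kZ_{t-k},\qquad\overline Z_t=(1-\kappa)Z_t+\kappa\widetilde Z_t .
$$
We have $M_t=(1-\beta)\sum_{k\ge0}\beta^kG_{t-k}+\beta^te_0$. Pairing $-N_t$ with $U$ therefore gives
$$
\|N_t\|+\varepsilon\ge\overline Z_t-\beta^t\|e_0\| .\tag{9}
$$
Lemma 2 gives $Z_{t-k}\ge e^{-yk}Z_t$. The distribution $(1-\beta)\beta^k$ on $k\ge0$ has mean $b$, so Jensen's inequality gives $\widetilde Z_t\ge e^{-yb}Z_t$. Hence $Z_t\le e^{yb}\overline Z_t$.

Also $\kappa\widetilde Z_t\le\overline Z_t$ and $\sum_{k\ge1}\beta^kZ_{t-k}=(1+b)\widetilde Z_t-Z_t$. It follows that
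$$
Y_t\le\overline Z_t+\kappa b\,(Z_t+\widetilde Z_t)\le(1+2b)\,e^{yb}\,\overline Z_t .
$$
Combining this with (9) and (6),
$$
\frac H2Y_td_t^2\le\vartheta\Delta_t+C\beta^t,\qquad\vartheta=\frac{\bar\eta uR^2}{2\Gamma}\cdot\frac{1+\beta}{1-\beta}\,e^{y/(1-\beta)}<1 .
$$

Now assume (4) instead. The global Hessian bound gives (8) with $Z_t\equiv\varepsilon$ and $H=R^2/(4\varepsilon)$. Then $Y_t\le(1+2\kappa b)\varepsilon$. By (6), $\frac H2Y_td_t^2\le\vartheta\Delta_t$ with $\vartheta=\bar\eta uR^2(1+2\kappa b)/(8\varepsilon)<1$.

In both cases, (8) shows that $\sup_t\mathcal L(W_t)<\infty$ and $\sum_t\Delta_t<\infty$.

**Step 2: the loss vanishes.** Since the loss is bounded, so are $G_t$, $M_t$ and $N_t$. The first bound of Lemma 1 then gives $\sum_t\eta_t\|N_t\|^2<\infty$.

All gradients enter $N_t$ with nonnegative coefficients, and $G_t$ has coefficient $1-\kappa\beta\ge1-\beta$. Thus $\|N_t\|\ge(1-\beta)\gamma Q_t-\beta^{t+1}\|M_{-1}\|$, and
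$$
\sum_t\eta_t\bigl(\|N_t\|^2+Q_t^2\bigr)<\infty .\tag{10}
$$
Lemmas 1 and 2 give
$$
\|G_{t+1}-G_t\|\le R^2e^yQ_td_t\le C\eta_tQ_t\|N_t\| ,
$$
which is summable by (10). Hence $G_t$ converges, and $\sum_t\|e_t\|<\infty$ by (7).

Since $\sum_t\eta_t=\infty$, (10) forces $\liminf_tQ_t=0$, so the limit of $G_t$ is zero. By Lemma 2, $Q_t\to0$. Every $\mathcal E_i(W_t)$ therefore tends to zero, and so does the loss.

**Step 3: the direction.** Put $\alpha_t=a_K\eta_t/\varepsilon$. Then $W_{t+1}=W_t-\alpha_t\nabla\widetilde{\mathcal L}(W_t)+r_t$, where
$$
r_t=-\eta_t\Bigl(P_t-\frac{a_K}\varepsilon N_t\Bigr)-\alpha_t\kappa e_t-\alpha_t\bigl(G_t-\nabla\widetilde{\mathcal L}(W_t)\bigr).
$$
The first two terms are summable by Lemma 1 and Step 2.

For the third, the weight of $A_{ij}$ in each of the two gradients lies between $(1-\mathcal E_i)e^{-\langle A_{ij},W\rangle}$ and $e^{-\langle A_{ij},W\rangle}$. Hence $\|\nabla\mathcal L-\nabla\widetilde{\mathcal L}\|\le nR\,\mathcal E^2$. For large $t$ we have $\mathcal E(W_t)\le2Q_t$, so (10) gives $\sum_t\alpha_t\mathcal E(W_t)^2<\infty$.

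Lemma 3 now applies with $\tau_t=a_KS_t/\varepsilon$. ∎

## B Proof of Section 4.1

### B.1 Auxiliary lemmas

Here $p$ is the quintic and $K\ge5$. Put $\lambda=3.4445$, so that $u=\lambda^K>484$, and let $b=(96/u)^{1/3}<0.59$.

**Lemma 4 (A decreasing interval).** *There are $\mu\le3.59/u$ and $\sigma_0\ge0.688/u$ such that $f$ is strictly decreasing on $[\mu-\sigma_0,\mu+\sigma_0]\subset(0,1)$, and drops by at least $0.49$ across this interval.*

*Proof.* The derivative $p'$ is a convex function of $s^2$, and it is negative at $s=0.6$ and $s=1$. Thus $p$ decreases on $[0.6,1]$, from $p(0.6)>1.193$ to $p(1)=0.701$.

On $[0,0.35]$ we have $0<p'\le\lambda$, and $p(0.35)>1$. So $p$ has an increasing inverse branch $\psi:[0,1]\to[0,0.35]$ with $\psi'\ge1/\lambda$. Take the interval $\psi^{\circ(K-1)}([0.6,1])$. On it $f$ decreases as claimed, and its half-length is $\sigma_0\ge0.2\lambda/u\ge0.688/u$.

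Let $y_j=\psi^{\circ j}(1)$. For $j\ge1$,
$$
y_{j-1}=p(y_j)\ge\lambda y_j(1-1.39y_j^2)\ge2.85\,y_j .
$$
Hence $y_j\le0.35\cdot2.85^{1-j}$ and $1.39\sum_{j\ge2}y_j^2<0.024$. Therefore
$$
\lambda^jy_j\le0.35\lambda\prod_{i\ge2}(1-1.39y_i^2)^{-1}\le\frac{0.35\lambda}{0.976}<1.24 .
$$
The midpoint is $\mu=y_{K-1}-\sigma_0\le1.04\lambda/u\le3.59/u$. ∎

**Lemma 5 (An update with no progress).** *For every $a\in(0,1)$, there are orthonormal diagonal matrices $U,V$ and a number $w\ge ub(1-b)$ such that $P_\pm=\mathcal P_K(aU\pm bV)$ satisfy*
$$
\langle U,P_\pm\rangle=0,\qquad\langle V,P_\pm\rangle=\pm w,\qquad P_++P_-\ne0 .
$$

*Proof.* Let $k=\lceil3.71u\rceil\le3.713u$. Then $2k\mu^2\le96/u=b^3$. For $\sigma\ge0$ and an integer $m\ge1$, define
$$
aU=\operatorname{diag}(s,\ \sigma I_k,\ \sigma I_k,\ 0_m),\qquad bV=\operatorname{diag}(0,\ \mu I_k,\ -\mu I_k,\ \nu I_m).
$$
Here $s=\sqrt{a^2-2k\sigma^2}$, and $\nu>0$ solves $m\nu^2=b^2-2k\mu^2$. The matrices $U$ and $V$ are orthonormal. Since $f$ is odd,
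$$
\begin{aligned}
a\langle U,P_\pm\rangle&=sf(s)-k\sigma\bigl(f(\mu-\sigma)-f(\mu+\sigma)\bigr),\\
\pm b\langle V,P_\pm\rangle&=k\mu\bigl(f(\mu-\sigma)+f(\mu+\sigma)\bigr)+m\nu f(\nu).
\end{aligned}
$$

Consider the first expression for $0\le\sigma\le\min\{\sigma_0,a/\sqrt{2k}\}$. It is positive at $\sigma=0$. If the right endpoint is $a/\sqrt{2k}$, the expression is negative there because $s=0$. If the right endpoint is $\sigma_0$, its value there is at most
$$
1.25-3.71\cdot0.688\cdot0.49<0 .
$$
So it vanishes at some $\sigma>0$, which does not depend on $m$. For this $\sigma$, the matrix $P_++P_-$ has the nonzero entry $f(\mu+\sigma)-f(\mu-\sigma)$.

In the second expression, the first term is positive and independent of $m$. As $m\to\infty$, the last term tends to $u(b^2-2k\mu^2)\ge ub^2(1-b)$. Any sufficiently large $m$ gives $w\ge ub(1-b)$. ∎

### B.2 Proof of Theorem 2

**The loss level.** Let $h(\pi)=\pi$ for exponential loss and $h(\pi)=\pi(1-\pi)$ for logistic loss. The derivative of an example's weight $\pi$ with respect to its margin is $-h(\pi)$.

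For $Q>0$, let $\varrho>0$ be the unique solution of
$$
\varrho=\sqrt{\gamma^2Q^2+b^2\varrho^2}+\varepsilon .
$$
It exists because the right side is a contraction in $\varrho$, and it satisfies $\varrho\le(\gamma Q+\varepsilon)/(1-b)$. We choose $Q$ so that
$$
\frac{\varrho}{h(Q)}\le\frac{\Gamma}{1-b}.\tag{11}
$$
For logistic loss, take the equality case $Q<1/2$ of (5). For exponential loss, take $Q$ large, using $\varrho/Q\to\gamma/\sqrt{1-b^2}<\gamma/(1-b)$.

**The cycle.** Apply Lemma 5 with $a=\gamma Q/\varrho$. Take the signed features
$$
A_\pm=\gamma U\pm\rho V,\qquad \frac{b\varrho}{\chi Q}<\rho\le R-\gamma .
$$
They satisfy Assumption 1. The range of $\rho$ is nonempty, since $b\varrho/(\chi Q)\le1.5\Gamma/\chi<R-\gamma$. Put
$$
S=\frac{b\varrho}{\chi\rho}<Q,\qquad\eta(\rho)=\frac1{\rho w}\int_{Q-S}^{Q+S}\frac{d\pi}{h(\pi)} .
$$
Choose $W_0$ so that the weights of $A_\pm$ are $Q\pm S$. We claim that, with stepsize $\eta(\rho)$, the following holds for all $t\ge0$ once the buffer is chosen to satisfy it at $t=0$:
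$$
\pi_\pm(W_t)=Q\pm(-1)^tS,\qquad-M_{t-1}=\gamma QU-(-1)^t\,\frac{1-\beta}{1+\beta}\,\rho SV .
$$

Suppose it holds at time $t$. Then $-G_t=\gamma QU+(-1)^t\rho SV$, and the buffer recursion gives the claimed $M_t$. Moreover,
$$
-N_t=\gamma QU+(-1)^t\chi\rho SV=\varrho\bigl(aU+(-1)^tbV\bigr),\qquad\|N_t\|+\varepsilon=\varrho .
$$
By Lemma 5, the update changes the margin of $A_\pm$ by $\pm(-1)^t\eta(\rho)\rho w$. By the definition of $\eta(\rho)$, this exchanges the two weights, which proves the claim.

The loss is therefore constant. Also $W_{t+2}-W_t=\eta(\rho)(P_++P_-)$ is nonzero and orthogonal to $U$ and $V$. Since $\widehat W_{\rm F}=U/\gamma$, the limiting direction is as stated.

**The range of stepsizes.** On $[Q-S,Q+S]$ we have $h(\pi)\ge h(Q)(1-S/Q)$. For logistic loss this uses $Q<1/2$. At $\rho=R-\gamma$, use (11), $w\ge ub(1-b)$ and $S/Q\le1.5\Gamma/(\chi\rho)$ to get
$$
\eta(\rho)\le\frac{2b\varrho}{\chi\rho^2w\,h(Q)(1-S/Q)}\le\frac{2\omega_K\Gamma}{u\rho(\chi\rho-1.5\Gamma)}\le\frac{2\omega_K\Gamma}{uR(\chi R-4\Gamma)} .
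$$
The last step uses $\rho\ge R-\Gamma$ and $\chi\le1$. Finally, $\eta(\rho)$ is continuous and tends to infinity as $\rho\downarrow b\varrho/(\chi Q)$. It therefore takes every larger value. ∎

## C Proof of Section 4.2

### C.1 A periodic orbit of the limiting system

Let $\phi$ be an odd, real entire function with
$$
\phi(s)=s+c_qs^q+O(s^{q+2}),\qquad c_q\ne0,\quad q\ge3\text{ odd}.
$$
A *frame* is a list $v_1,\dots,v_k\in\mathbb R^4$ with $\sum_jv_jv_j^\top=I_4$. Given a frame, define
$$
\Psi(m)=\sum_j\phi\Bigl(\frac{\langle v_j,m\rangle}{1+|m|}\Bigr)v_j .
$$
This map is Lipschitz, and it is smooth away from $0$. A bar denotes the first three coordinates of a vector in $\mathbb R^4$. For $d>0$, $z\in\mathbb R$ and a symmetric $3\times3$ matrix $H$, consider
$$
\dot w=\Psi(m),\qquad\dot m=d\,\bigl(g(w)-m\bigr),\qquad g(w)=(-H\bar w/d,\ z).\tag{12}
$$
With $d$ fixed, write $\xi=(w(0),m(0),H,z)$ and
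$$
\mathcal D(\xi)=\bigl(w(2\pi)-w(0),\ m(2\pi)-m(0)\bigr)\in\mathbb R^8 .
$$

**Lemma 6 (Nondegenerate periodic orbit).** *There are a frame, a number $d>0$, and a point $\xi_*$ with $H\succ0$, $z>0$ and $\bar w(0)\ne0$, such that $\mathcal D(\xi_*)=0$. The map $\mathcal D$ is smooth near $\xi_*$, and its derivative at $\xi_*$ is surjective.*

*Proof.*

**Step 1: rescaling.** We look for $m=\delta y$, where $y(t)=(x(t),\zeta)$, the number $\zeta$ is constant, $z=\delta\zeta$, and $\delta>0$ is small. Define
$$
\Psi_\delta(y)=\sum_j\delta^{-1}\phi\Bigl(\frac{\delta\langle v_j,y\rangle}{1+\delta|y|}\Bigr)v_j,\qquad\mathcal H(y)=\frac{c_q}{q+1}\sum_j\langle v_j,y\rangle^{q+1}.
$$
For $\delta>0$ we have $\Psi_\delta(y)=\Psi(\delta y)/\delta$. For $y\ne0$, the formula extends smoothly through $\delta=0$. Locally uniformly in $y$,
$$
\Psi_\delta(y)=\frac{y}{1+\delta|y|}+\delta^{q-1}\bigl(1-q\delta|y|\bigr)\nabla\mathcal H(y)+O(\delta^{q+1}).\tag{13}
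$$
In particular, $\Psi_\delta(y)=y-\delta|y|y+O(\delta^2)$.

With $\bar w=-\delta H^{-1}(\dot x+dx)$, system (12) becomes
$$
\ddot x+d\dot x+H\,\overline{\Psi_\delta(y)}=0,\qquad\dot w_4=\delta\,\Psi_\delta(y)_4 .\tag{14}
$$
Set $d=\delta\sigma$ and $H=H_0+\delta H_1$, where
$$
H_0=\operatorname{diag}(1,1,4),\qquad H_1=\begin{pmatrix}h_1&h_0&0\\h_0&h_2&0\\0&0&h_3\end{pmatrix}.
$$
Solve the first equation of (14) with the initial position and velocity of
$$
x_\varphi(t)=\bigl(\cos t,\ \tfrac12\sin t,\ c\cos(2t+\varphi)\bigr).
$$
The constant $c\in(0,1/4]$ is fixed in Step 2. The unknowns are $\Theta=(h_0,h_1,h_2,h_3,\sigma,\varphi,\zeta)\in\mathbb R^7$.

At $\delta=0$ the solution is $x_\varphi$, which avoids the origin. The solution on $[0,2\pi]$ is therefore smooth in $(\Theta,\delta)$ near $\delta=0$. It satisfies $\ddot x+H_0x=-\delta\mathcal R$, where
$$
\mathcal R=\sigma\dot x+\delta^{-1}\bigl(H\,\overline{\Psi_\delta(y)}-H_0x\bigr).
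$$
This is also smooth, and at $\delta=0$ it equals $\sigma\dot x_\varphi+H_1x_\varphi-|y|H_0x_\varphi$.

Let $\mathcal G(\Theta,\delta)\in\mathbb R^7$ consist of $\frac1\pi\int_0^{2\pi}$ applied to
$$
\mathcal R_1\cos t,\quad\mathcal R_1\sin t,\quad\mathcal R_2\cos t,\quad\mathcal R_2\sin t,\quad\mathcal R_3\cos(2t+\varphi),\quad\mathcal R_3\sin(2t+\varphi),\quad\Psi_\delta(y)_4 .
$$
For a positive integer $\omega$,
$$
\int_0^{2\pi}(\ddot x_j+\omega^2x_j)e^{i\omega t}\,dt=\bigl[\dot x_j-i\omega x_j\bigr]_0^{2\pi}.
$$
Hence, for small $\delta>0$, the seven increments of $(w,\bar m)$ over $[0,2\pi]$ equal $B\mathcal G$, where $B$ is an invertible matrix depending smoothly on $(\Theta,\delta)$.

**Step 2: solving $\mathcal G=0$.** Write $[\psi]=\frac1\pi\int_0^{2\pi}|(x_\varphi,\zeta)|\,\psi\,dt$. Put $F_1=[\sin t\cos t]$ and $F_2=[\sin(4t+2\varphi)]$. For every frame, the components of $\mathcal G(\Theta,0)$ are
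$$
\begin{gathered}
h_1-[\cos^2t],\qquad\tfrac12h_0-\sigma-F_1,\qquad h_0+\tfrac12\sigma-\tfrac12F_1,\qquad\tfrac12\bigl(h_2-[\sin^2t]\bigr),\\
c\bigl(h_3-4[\cos^2(2t+\varphi)]\bigr),\qquad-2c(\sigma+F_2),\qquad2\zeta .
\end{gathered}
$$
At $\varphi=\zeta=0$, the function $|x_0(t)|$ is even, so $F_1=F_2=0$. There is thus a zero $\Theta_0$ with $h_0=\sigma=\varphi=\zeta=0$.

Consider the linearized equations at $\Theta_0$. The seventh fixes $\zeta$. The first, fourth and fifth determine $h_1,h_2,h_3$. The second and third determine $h_0$ and give $\sigma=-\frac35F_1$. By the sixth, the Jacobian is invertible provided that $\partial_\varphi(F_2-\frac35F_1)\ne0$ at $\varphi=\zeta=0$.

Since $\partial_\varphi|x_\varphi|=O(c^2)$, this derivative tends, as $c\to0$, to
$$
\frac2\pi\sqrt{\frac58}\int_0^{2\pi}\sqrt{1+\tfrac35\cos2t}\ \cos4t\,dt .
$$
Expand the square root in its binomial series. The constant term and the odd powers of $\cos2t$ are orthogonal to $\cos4t$. Each positive even power has a negative coefficient and a positive integral against $\cos4t$. The limit is therefore negative.

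Fix $c$ small enough that the Jacobian is invertible. For any frame, the implicit function theorem gives a smooth curve $\Theta(\delta)$ through $\Theta_0$ with $\mathcal G(\Theta(\delta),\delta)=0$. The corresponding solutions $y$ are $2\pi$-periodic and converge in $C^1$ to $y_0=(x_0,0)$ as $\delta\to0$.

**Step 3: the signs of $d$ and $z$.** Pair the first equation of (14) with $H^{-1}\dot x$ and integrate over a period. In (13), both $y/(1+\delta|y|)$ and $\nabla\mathcal H$ are gradient fields, so they contribute nothing. We get
$$
d\int_0^{2\pi}\dot x^\top H^{-1}\dot x\,dt=q\delta^q\bigl(\mathcal I_1+o(1)\bigr),\qquad\mathcal I_1=\int_0^{2\pi}|y_0|\,\frac{\mathrm d}{\mathrm dt}\mathcal H(y_0)\,dt .
$$
The seventh equation and (13) give
$$
\zeta\int_0^{2\pi}\frac{dt}{1+\delta|y|}=-\delta^{q-1}\bigl(\mathcal I_2+o(1)\bigr),\qquad\mathcal I_2=\int_0^{2\pi}\partial_4\mathcal H(y_0)\,dt .
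$$
So $d>0$ and $z>0$ for all small $\delta>0$, provided that $\mathcal I_1>0>\mathcal I_2$.

**Step 4: choice of the frame.** We have $\mathcal I_r=\sum_jI_r(v_j)$ for $r=1,2$, where
$$
I_1(v)=-\frac{c_q}{q+1}\int_0^{2\pi}\frac{\mathrm d|y_0|}{\mathrm dt}\,\langle v,y_0\rangle^{q+1}\,dt,\qquad I_2(v)=c_q\,v_{(4)}\int_0^{2\pi}\langle v,y_0\rangle^q\,dt .
$$
These are homogeneous polynomials of degree $q+1$ in the coordinates $v_{(1)},\dots,v_{(4)}$ of $v$. Neither is identically zero. Indeed,
$$
\frac{\mathrm d|y_0|}{\mathrm dt}=-\sin t\cos t\ \frac{3/4+4c^2\cos2t}{|y_0|},
$$
so the coefficient of $v_{(1)}^qv_{(2)}$ in $I_1$ is
$$
\frac{c_q}2\int_0^{2\pi}\sin^2t\,\cos^{q+1}t\ \frac{3/4+4c^2\cos2t}{|y_0|}\,dt\ne0 .
$$
The coefficient of $v_{(1)}^{q-1}v_{(3)}v_{(4)}$ in $I_2$ is $qcc_q\int_0^{2\pi}\cos^{q-1}t\cos2t\,dt\ne0$.

Choose a unit vector $v$ at which both polynomials are nonzero. The substitution $t\to-t$ shows that negating $v_{(2)}$ negates $I_1$ and preserves $I_2$. Negating $v_{(4)}$ does the reverse. We may therefore assume $I_1(v)>0>I_2(v)$.

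Complete $v$ to an orthonormal basis. Replace each of the other three basis vectors by $J$ copies scaled by $J^{-1/2}$. The result is a frame, and the copies contribute $O(J^{(1-q)/2})$ to $\mathcal I_1$ and $\mathcal I_2$. For large $J$ we have $\mathcal I_1>0>\mathcal I_2$.

**Step 5: surjectivity at fixed $d$.** The smooth function $d(\delta)=\delta\sigma(\delta)$ vanishes at $0$ and is positive for small $\delta>0$. So $d'(\delta_*)\ne0$ for some arbitrarily small $\delta_*>0$. Choose such a $\delta_*$ so small that $\partial_\Theta\mathcal G$ is invertible, $H\succ0$, $z>0$ and $\bar w(0)\ne0$. The last condition is possible because $\dot x_0(0)\ne0$.

Fix $d=d(\delta_*)$, and let $\xi_*$ describe the corresponding orbit, with $w_4(0)=0$. This orbit avoids $m=0$, so $\mathcal D$ is smooth near $\xi_*$.

At $(\Theta(\delta_*),\delta_*)$, the kernel of $D\mathcal G$ is the tangent line of the solution curve. Since $d'(\delta_*)\ne0$, this line is transverse to the hypersurface $\Sigma=\{\delta\sigma=d\}$. Hence $\mathcal G|_\Sigma$ is a local diffeomorphism.

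Points of $\Sigma$ determine $\xi$ smoothly, and for these $\xi$ we have $\mathcal D=(B\mathcal G,0)$ by Step 1. The range of $D\mathcal D(\xi_*)$ therefore contains $\mathbb R^7\times\{0\}$. The last component of $\mathcal D$ is $(1-e^{-2\pi d})(z-m_4(0))$, which has a nonzero derivative in $m_4(0)$. So $D\mathcal D(\xi_*)$ is surjective. ∎

### C.2 Proof of Theorem 3

Let $\ell=\lceil a_K^2\rceil$ and
$$
\widetilde\phi(s)=\frac{\sqrt\ell}{a_K}\,f\bigl(s/\sqrt\ell\bigr).
$$
Fix any $\phi$ as in Appendix C.1. We prove the theorem, with constants depending only on $\phi$, for every $f$ such that $\widetilde\phi$ is sufficiently close to $\phi$ uniformly on $[-1,1]$. For a single nonlinear $f$, take $\phi=\widetilde\phi$.

**Step 1: a stable zero.** Take the frame, $d$ and $\xi_*$ from Lemma 6. Choose an eight-dimensional affine subspace through $\xi_*$ on which $D\mathcal D(\xi_*)$ is invertible. In it, choose a small closed ball $\mathcal B$ around $\xi_*$ on which $\mathcal D$ is a diffeomorphism onto its image, with $H\succ0$, $z>0$ and $\bar w(0)\ne0$ throughout.

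Let $\tau=\min_{\partial\mathcal B}|\mathcal D|>0$. By homotopy invariance of the Brouwer degree, every continuous map $\mathcal B\to\mathbb R^8$ at uniform distance less than $\tau$ from $\mathcal D$ has a zero.

**Step 2: the dataset.** For $y\in\mathbb R^4$, let $\iota(y)$ be the diagonal matrix in which each number $\langle v_j,y\rangle/\sqrt\ell$ appears $\ell$ times. The map $\iota$ is a linear isometry, and its adjoint satisfies
$$
\iota^*\mathcal P_K\Bigl(\frac{\iota(y)}{1+|y|}\Bigr)=a_K\widetilde\Psi(y).\tag{15}
$$
Here $\widetilde\Psi$ is defined like $\Psi$, with $\widetilde\phi$ in place of $\phi$.

For $\xi\in\mathcal B$, let $b_1,b_2,b_3$ be the columns of $(3H/(dz))^{1/2}$. Put $C_2=2\max_{\xi\in\mathcal B}\max_j|b_j|$. For a constant $C_1\ge1$ chosen below, set
$$
\gamma'=C_1\Gamma,\qquad\rho=R/C_2,\qquad\theta=\gamma'/\rho,\qquad\pi_0=\varepsilon z/\gamma' .
$$
The six signed features are $\iota(\pm\rho b_j,\gamma')$ for $j=1,2,3$. If $\gamma'\le R/2$, they satisfy Assumption 1 with $U=\iota(e_4)$. Their mean is $\gamma'\iota(e_4)$, so $\widehat W_{\rm F}=\iota(e_4)/\gamma'$.

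Choose
$$
T=\Bigl\lceil\frac{2\pi d}{1-\beta}\Bigr\rceil,\qquad h=\frac{2\pi}T,\qquad\eta=\frac{h\gamma'}{a_K\rho^2}\le\frac{C_1C_2^2}{d}\cdot\frac{(1-\beta)\Gamma}{a_KR^2}.
$$

**Step 3: the exact recursion.** All gradients lie in the range of $\iota$. We start with $W_0$ and $M_{-1}$ in this range, and introduce coordinates by
$$
\iota^*W_t=\frac{\log(1/\pi_0)}{\gamma'}\,e_4+\frac{\gamma'}{\rho^2}\,w_t,\qquad M_{t-1}=-\varepsilon\,\iota(m_t).
$$
The initial values $(w_0,m_0)$ are those specified by $\xi$.

Let $\psi(s)=e^{-s}$ for exponential loss, and $\psi(s)=1/(e^s+\pi_0)$ for logistic loss. The weights of the six examples are $\pi_0\,\psi(\theta^2w_4\pm\theta\langle b_j,\bar w\rangle)$. Hence $G_t=-\varepsilon\,\iota(\widetilde g(w_t))$, where
$$
\widetilde g(w)=\frac z6\sum_{j=1}^3\sum_\pm\psi\bigl(\theta^2w_4\pm\theta\langle b_j,\bar w\rangle\bigr)\Bigl(\pm\frac{b_j}\theta,\ 1\Bigr).
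$$
Using (15) and $N_t=\kappa\beta M_{t-1}+(1-\kappa\beta)G_t$, the algorithm gives exactly
$$
\begin{aligned}
w_{t+1}&=w_t+h\,\widetilde\Psi\bigl(m_t+(1-\kappa\beta)(\widetilde g(w_t)-m_t)\bigr),\\
m_{t+1}&=m_t+(1-\beta)\bigl(\widetilde g(w_t)-m_t\bigr).
\end{aligned}\tag{16}
$$

**Step 4: comparison with (12).** Let $1-\beta$, $1-\kappa$, $\theta$ and $\sup_{[-1,1]}|\widetilde\phi-\phi|$ tend to zero. For logistic loss, let $\pi_0$ tend to zero as well. Then $h\to0$, $(1-\beta)/h\to d$, and $\widetilde\Psi\to\Psi$ uniformly. Also $\psi\to e^{-s}$ in $C^1$ on bounded sets, so
$$
\widetilde g(w)\to\Bigl(-\frac z3\sum_jb_jb_j^\top\bar w,\ z\Bigr)=g(w),
$$
uniformly over bounded $w$ and $\xi\in\mathcal B$.

Consider the closed unit neighborhood of all trajectories of (12) on $[0,2\pi]$ with $\xi\in\mathcal B$. On this compact set, the increments in (16), divided by $h$, differ from the Lipschitz vector field (12) by a uniform error $e\to0$. The discrete Grönwall inequality bounds the distance between $(w_t,m_t)$ and the solution at time $th$ by $C(h+e)$ for $t\le T$. In particular, the iterates stay in the neighborhood.

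Therefore the continuous map $\xi\mapsto(w_T-w_0,\ m_T-m_0)$ is at distance less than $\tau$ from $\mathcal D$ once the listed quantities are below a tolerance depending only on $\phi$.

We meet this tolerance by choosing the constants in order. For logistic loss, $\Gamma\ge\varepsilon$ gives $\pi_0\le z/C_1$, so first take $C_1$ large. Next take $c_0$ so small that $\theta\le C_1C_2c_0$ is within tolerance and $\gamma'\le R/2$. Finally take $\beta_0$ close to $1$.

By Step 1, some $\xi\in\mathcal B$ gives $(w_T,m_T)=(w_0,m_0)$. The recursion is autonomous, so $\iota^*W_t$ and all margins have period $T$. The loss thus stays bounded away from zero. Moreover, $\iota^*W_{jT}$ is a fixed vector that is not parallel to $e_4$, because $\bar w_0\ne0$. So $W_t/\|W_t\|$ cannot converge to $\iota(e_4)$.

**Step 5: uniformity in $K$.** Let $p$ be the cubic or the quintic, and let $\lambda=p'(0)>1$. By the Koenigs–Poincaré theorem for a repelling fixed point (Milnor, 2006, §8), there is an entire function $\phi$ with
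$$
\phi(0)=0,\qquad\phi'(0)=1,\qquad\phi(\lambda s)=p(\phi(s)).
$$
With $\phi^{-1}$ denoting the local inverse at $0$,
$$
p^{\circ K}(s/\lambda^K)=\phi\bigl(\lambda^K\phi^{-1}(s/\lambda^K)\bigr)\to\phi(s)
$$
locally uniformly. Thus $\phi$ is real and odd. It is nonlinear because $p$ is.

Since $\sqrt\ell/a_K\to1$, we have $\widetilde\phi\to\phi$ uniformly on $[-1,1]$ as $K\to\infty$. Steps 1–4, applied to this $\phi$, give one set of constants for all large $K$. Each of the finitely many remaining $K\ge1$ has its own constants. Taking the worst of these completes the proof. ∎
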